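# Time Warp Edit Distance Is a Metric: A Proof by Change of Variable

Claude

*Autonomous unpublished manuscript*

**Abstract**: This note gives a short proof that Marteau's Time Warp Edit Distance is a metric. The segments of a time series are placed in order on a real line that is blank everywhere else, and the edit distance becomes the least $\ell^1$ distance between placements. Two placements of the same series differ by an increasing bijection of the line, so the triangle inequality follows from one change of variable. The proof covers both the finite and the infinite initialization of the recursion. The finite initialization printed in the original report omits the gap penalty, and a counterexample shows that it must be restored.

## I. Introduction

The Time Warp Edit Distance (TWED) $\delta_{\lambda,\gamma}$ of Marteau [6][7] adapts the string edit distances of [8][10] to time-stamped data, with a gap penalty $\lambda\ge 0$ and a stiffness $\gamma>0$. The main theorem of [6], its Proposition 1, states that TWED is a metric.

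The difficult axiom is the triangle inequality. It is proved in [6] by an induction on three series with nine cases. Lau [4] instead traverses two optimal paths together and treats six pairings of their moves. For strings, the shortest argument we know merges two alignments along their common string and then compares columns. It is summarized in [5, Section 3.1], and the merged alignment is constructed recursively in [3, Fact 2.5]. Equivalently, one can compose partial matchings and account for the letters left unmatched [10].

The proof below needs no merging procedure, no list of pairs of operations and no count of unmatched segments. The substitution $s\mapsto\varphi(s)$ in a sum replaces them. We establish the following.

1. <u>Proposition 1</u>: $\delta_{\lambda,\gamma}$ is a metric when every insertion and deletion is charged the gap penalty.
2. <u>Proposition 2</u>: The same proof applies to the infinite initialization of the journal version [7].
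3. <u>Proposition 3</u>: The statement as literally printed in [6] is false, and both adjustments made in Section II are necessary.

Several ingredients are borrowed. Editing by segments and the local inequalities (4) come from [6]. A truncated cost of the form (3), with $\lambda=0$, appears in [9, Definition 4.5]. An unlimited supply of blanks, which turns partial matchings into bijections, is used for persistence diagrams [2]. Reparametrization is the usual way to prove the triangle inequality for the Fréchet and Skorokhod distances (for the latter, see [1, Section 12]). Our contribution is to put TWED exactly in this last form. No cited result is used in the proofs.

## II. Definitions

We follow the notation of [6]. A time series $A=A_1^p$ is a list of $p\ge0$ samples $a'_i=(a_i,t_{a_i})\in S\times T\subset\mathbb R^{k+1}$ with strictly increasing time stamps. The set of all such series is $U$, and the empty one is $\Omega$. Every series is given the extra point $a'_0=0$.

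Fix $\lambda\ge0$ and an arbitrary metric $d$ on $\mathbb R^{k+1}$. The usual choice is $d(a',b')=\|a-b\|+\gamma|t_a-t_b|$. Since $\gamma$ enters only through $d$, we write $\delta$ for $\delta_{\lambda,\gamma}$.

The *segments* of $A_1^p$ are the pairs $x_i=(a'_{i-1},a'_i)$ for $1\le i\le p$. Those of $B_1^q$ are written $y_j$. For segments $x=(u,v)$ and $y=(u',v')$, the match cost and the gap cost are

$$m(x,y)=d(u,u')+d(v,v'),\qquad g(x)=d(u,v)+\lambda .$$

For $p,q\ge1$, TWED obeys the recursion

$$\delta(A_1^p,B_1^q)=\min\begin{cases}\delta(A_1^{p-1},B_1^q)+g(x_p)\\ \delta(A_1^{p-1},B_1^{q-1})+m(x_p,y_q)\\ \delta(A_1^p,B_1^{q-1})+g(y_q)\end{cases}\tag{1}$$

with the initialization

$$\delta(A_1^p,\Omega)=\delta(\Omega,A_1^p)=\sum_{i=1}^p g(x_i),\qquad p\ge 0.\tag{2}$$

Our setting differs from the printed text of [6] in two places.

- **(a)** The sums in (2) include $\lambda$, whereas the printed sums do not. The nine cases of [6] charge $\lambda$ for every insertion and deletion, so they presuppose (2). The penalty is also included in [4].
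- **(b)** If $\lambda=0$, we exclude from $U$ the series whose first sample is the point $0$ itself. Nothing is excluded when time stamps are positive.

By (b) and the strict increase of time stamps, $g(x)>0$ for every segment $x$.

Let $\Lambda$ be a blank symbol. An *edit sequence* from $A$ to $B$ is a list of matches $x\to y$, deletions $x\to\Lambda$ and insertions $\Lambda\to y$. With blanks ignored, its left sides must spell $x_1\dots x_p$ and its right sides $y_1\dots y_q$. The three operations cost $m(x,y)$, $g(x)$ and $g(y)$ respectively. The least total cost satisfies (2), and it satisfies (1) by inspection of the last operation. It therefore equals $\delta(A,B)$.

## III. Proposition 1: $\delta_{\lambda,\gamma}$ is a metric on $U$

*Proposition 1:* For every $\lambda\ge0$ and every metric $d$, the function $\delta$ defined by (1) and (2) is a metric on $U$.

*Proof:*

### A metric on segments and the blank

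Let $E$ consist of $\Lambda$ and all segments of series in $U$. Put $g(\Lambda)=0$, and put $m=\infty$ whenever one of its arguments is $\Lambda$. We claim that

$$\rho(x,y)=\min\{\,m(x,y),\ g(x)+g(y)\,\}\tag{3}$$

is a metric on $E$. It is non-negative and symmetric, and it vanishes exactly when $x=y$. The triangle inequality for $d$ gives

$$m(x,z)\le m(x,y)+m(y,z),\qquad g(x)\le m(x,y)+g(y).\tag{4}$$

The second inequality is $d(u,v)\le d(u,u')+d(u',v')+d(v',v)$ with $\lambda$ added to both sides, and both are trivial if a blank occurs. Now $\rho(x,y)+\rho(y,z)$ is the least of four sums. By (4), the sum $m(x,y)+m(y,z)$ is at least $m(x,z)$, and the other three are at least $g(x)+g(z)$. This proves the claim.

It follows that

$$D(F,G)=\sum_{s\in\mathbb R}\rho\big(F(s),G(s)\big)$$

is a metric on the functions $\mathbb R\to E$ that are blank outside a finite set.

### TWED as a distance between placements

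A *placement* of $A$ is a function $\mathbb R\to E$ that takes the values $x_1,\dots,x_p$ at some positions $s_1<\dots<s_p$ and is blank elsewhere. The positions are arbitrary. They are unrelated to the time stamps, which stay inside the segments. Then

$$\delta(A,B)=\min\{\,D(F,G):\ F\text{ a placement of }A,\ G\text{ a placement of }B\,\}.\tag{5}$$

Indeed, given $F$ and $G$, read from left to right the positions where they are not both blank. By (3), each term $\rho(F(s),G(s))$ is the cost of turning $F(s)$ into $G(s)$, either by one operation or by a deletion and an insertion. So $D(F,G)$ is the cost of an edit sequence, and $D(F,G)\ge\delta(A,B)$.

Conversely, take an optimal edit sequence and write its $n$-th operation as $F(n)\to G(n)$, leaving all other positions blank. This defines placements with $D(F,G)\le\delta(A,B)$, which proves (5).

### P1–P3: non-negativity, identity of indiscernibles, symmetry

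By (5), $\delta$ is non-negative and symmetric. It vanishes exactly when $A$ and $B$ have a common placement, that is, when $A=B$.

### P4: triangle inequality

By (5), choose placements $F$ of $A$, $G$ and $G'$ of $B$, and $H$ of $C$ such that

$$\delta(A,B)=D(F,G),\qquad \delta(B,C)=D(G',H).$$

The functions $G$ and $G'$ carry the same segments in the same order. Hence $G=G'\circ\varphi$ for some increasing bijection $\varphi$ of $\mathbb R$: interpolate linearly between corresponding positions and extend with slope 1, or take the identity if $B=\Omega$. Since $H\circ\varphi$ is again a placement of $C$,

$$\delta(A,C)\le D(F,H\circ\varphi)\le D(F,G)+D(G'\circ\varphi,H\circ\varphi)=\delta(A,B)+\delta(B,C).$$

The last equality holds because $\varphi$ only reindexes the sum $D(G',H)$. □

## IV. Proposition 2: The infinite initialization also gives a metric

In [7], the recursion (1) starts from $\delta(\Omega,\Omega)=0$ and $\delta(A,\Omega)=\delta(\Omega,A)=\infty$ for $A\ne\Omega$. Call the resulting function $\delta^\infty$.

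*Proposition 2:* For every $\lambda\ge0$ and every metric $d$, and without exclusion (b), $\delta^\infty$ satisfies P1–P4. It is finite on pairs of non-empty series.

*Proof:* Replace the extra point $a'_0=0$ by a new point $o$, common to all series, with $d(o,o)=0$ and at distance $\infty$ from every sample. Then (2) becomes the infinite initialization.

The cost $m(x_1,y_1)=d(a'_1,b'_1)$ is unchanged. Every other cost involving $o$ is added in (1) to a boundary value that is already infinite. So (1) and (2) now define $\delta^\infty$.

All segments have $g>0$, and Section III uses no subtraction, so it applies verbatim with values in $[0,\infty]$. For non-empty series, matching the first segments and deleting or inserting all the others has finite cost. □

## V. Proposition 3: Both adjustments are necessary

Let $\delta^\circ$ be the function printed in [6]. It obeys (1), with

$$\delta^\circ(A_1^p,\Omega)=\delta^\circ(\Omega,A_1^p)=\sum_{i=1}^p d(a'_{i-1},a'_i).$$

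For $\lambda=0$ it coincides with $\delta$.

*Proposition 3:* Let $S=T=\mathbb R$ and $d(a',b')=|a-b|+\gamma|t_a-t_b|$ with $\gamma>0$. For every $\lambda>0$, $\delta^\circ$ violates the triangle inequality, even on non-empty series with positive time stamps. For $\lambda=0$ and without exclusion (b), it violates the identity of indiscernibles.

*Proof:* If $\lambda=0$, the series whose only sample is $0$ is at distance zero from $\Omega$.

If $\lambda>0$, put $\varepsilon=\lambda/32$ and write $[a,t]$ for the sample $(a\varepsilon,\ t\varepsilon/\gamma)$. Take

$$A=[4,1]\,[4,2]\,[0,3],\qquad B=[0,3],\qquad C=[-4,1]\,[-4,2]\,[0,3].$$

The match branch of (1) gives

$$\delta^\circ(A,B)\le\delta^\circ(A_1^2,\Omega)+m(x_3,y_1)=6\varepsilon+6\varepsilon,$$

and likewise $\delta^\circ(B,C)\le12\varepsilon$.

From $A$ to $C$, the sequence of three matches costs $(8+16+8)\varepsilon=\lambda$. Any other edit sequence contains both a deletion and an insertion, because the lengths are equal. The printed initialization waives $\lambda$ only on an initial run of deletions or an initial run of insertions, so such a sequence also costs at least $\lambda$. Therefore

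$$\delta^\circ(A,C)=32\varepsilon>24\varepsilon\ge\delta^\circ(A,B)+\delta^\circ(B,C).\qquad\square$$

## VI. Conclusion

The placements of a time series form one orbit under the increasing bijections of the line, and these bijections preserve the metric $D$. Formula (5) identifies TWED with the distance between orbits. This single observation shows that TWED is a metric, for any sample metric and any $\lambda\ge0$:

- with the finite initialization (2), subject to exclusion (b) when $\lambda=0$;
- with the infinite initialization of [7], on all non-empty series.

Proposition 3 shows that a finite initialization cannot simply omit the gap penalty.
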